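\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\vX}{\mathbf X}

\title{The Window ANOVA Test for the ARCH-$m(X)$ Model\\ with an Endogenous Unit-Root Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test of Zambom and Wang for a covariate in the ARCH-$m(X)$ model sorts the residuals by that covariate and compares windows of $k_n$ neighbours. If the covariate responds to past shocks, sorting destroys the martingale structure of the errors. We ask whether the test survives such feedback when the covariate is also persistent, for instance a log price rather than a return. We prove that it does. For an autoregressive covariate with root $\rho\in[0,1]$, whose innovation may depend on the current shock in any way, the self-normalized statistic is asymptotically standard normal under smoothness and moment conditions. The convergence is uniform in $\rho$ and in $2\le k_n\le n^{1-\kappa}$, for every $\kappa>0$. The same argument shows that Chatterjee's rank correlation between a random walk and its own next step has the $N(0,2/5)$ limit of independent data, with no Dickey--Fuller correction. The proof deletes the stretch of the path that follows an error, and shows that each unpaired error in a moment expansion gains a factor of about $n^{-1/2}$.
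\end{abstract}

\section{Introduction}

ARCH models \citep{Engle} explain the conditional variance of a return by its own past, and ARCH-$X$ models add observed covariates to the variance equation \citep{HK,FT}. \citet{ZW} let the covariates enter through an unknown function. To test whether one of them matters, they sort the null residuals by that covariate and carry out a one-way ANOVA whose cells are overlapping windows of $k_n$ neighbours, a construction used earlier by \citet{WAV} and \citet{ZA}. They state a normal limit for $k_n\to\infty$, $k_n=o(n^{1/5})$, and a covariate with a density on a compact set.

The covariates in their application include foreign equity indices and commodity prices. These react to the shocks of the index being modelled, and they are converted to returns because their levels are not stationary. It is natural to ask whether the level itself can be tested. For linear statistics, feedback combined with a root near one produces non-normal limits that depend on nuisance parameters \citep{CES}. The window statistic has a further difficulty. Whether two observations share a window depends on how many others, including later ones, fall between them. The windows are therefore functions of the errors, and cannot be treated as fixed, as they are in the variance calculation of \citet{ZW}. At a unit root, one shock moves the whole future path.

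Existing results do not resolve this. For kernel weights with a fixed bandwidth $h$, \citet{GKLT} obtained a normal limit with an exogenous random walk. \citet{WP} allowed an endogenous near-integrated regressor when $nh^2\to\infty$ and $nh^4\log^2n\to0$, which corresponds to windows holding a diverging but $o(n^{1/4})$ number of points. \citet{Duffy} proved that kernel $t$-tests are valid uniformly in the autoregressive root. In those problems the weights are predictable and the leading term is a martingale. The limit theory for the closely related coefficient of \citet{Chatterjee}, developed by \citet{LH} and \citet{Kroll}, concerns independent pairs. \citet{XZ} find non-normal limits for Spearman's and Kendall's coefficients between the levels of two independent walks. The closest result on sorting with feedback is due to \citet{AFP}. They sort the steps of a simple random walk by level and identify the law of the result with that of the Vervaat transform. Their bijection uses steps $\pm1$, and passes to Brownian motion in the limit.

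This paper proves that the self-normalized window statistic is asymptotically standard normal under feedback, uniformly over stationary, mildly integrated, near-integrated and unit-root covariates. The window may have any size from $2$ to $n^{1-\kappa}$. The user therefore needs to know neither the persistence of the covariate nor its correlation with the shocks. The underlying theorem concerns martingale differences sorted by a path that they drive, and it also gives the null law of Chatterjee's coefficient. To our knowledge, these are the first limit theorems for either statistic with an endogenous integrated covariate.

Section~\ref{sec:test} describes the test and states its asymptotic properties. Section~\ref{sec:xi} treats Chatterjee's coefficient. The remaining proofs are in the Appendix.

\section{Nonparametric Hypothesis Test}\label{sec:test}

\subsection{Methodology}

The ARCH-$m(X)$ model is
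\[
\epsilon_t=z_t\sigma_t,\qquad \sigma_t^2=\sum_{j=1}^p\alpha_j\epsilon_{t-j}^2+m(\vX_{t-1}),
\]
where $\alpha_j\ge0$, $m>0$, and the $z_t$ are i.i.d.\ with mean zero and variance one. Write $x_t=X_{\ell,t-1}$ for the covariate under test and $\vX^{-\ell}_{t-1}$ for the others. As in \citet{ZW}, the null hypothesis is
\[
H_0:\ m(\vX_{t-1})=\theta^T\mathcal B(\vX^{-\ell}_{t-1}),
\]
with $\mathcal B$ a fixed spline basis. Let $\hat\nu$ estimate $\nu=(\alpha_1,\dots,\alpha_p,\theta^T)^T$, and define the residuals
\[
\hat Y_t=\epsilon_t^2/\Omega_t-\hat\nu^TD_t,\qquad
D_t=\big(\epsilon_{t-1}^2,\dots,\epsilon_{t-p}^2,\mathcal B(\vX^{-\ell}_{t-1})^T\big)^T/\Omega_t .
\]
The weight $\Omega_t=1$ gives the residuals of \citet{ZW}. We also allow $\Omega_t=1+\sum_{j\le p}\epsilon_{t-j}^2$, a self-weighting in the spirit of \citet{Ling}, which accommodates heavy-tailed returns.

Write $k=k_n$ and let $R_t$ be the rank of $x_t$ among $x_1,\dots,x_n$. For $i\le n$, take the $k$ consecutive ranks starting at $i-\lfloor(k-1)/2\rfloor$, shifted at the edges to fit in $\{1,\dots,n\}$. The window $W_i$ is the set of times with these ranks. With $\bar Y_i$ the mean of $\hat Y$ over $W_i$ and $\bar Y$ the mean of the $\bar Y_i$, the ANOVA statistic is
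\[
T_n=\frac{k}{n-1}\sum_{i=1}^n(\bar Y_i-\bar Y)^2-\frac1{n(k-1)}\sum_{i=1}^n\sum_{t\in W_i}(\hat Y_t-\bar Y_i)^2 .
\]
For a sequence $Y$ in a real separable Hilbert space, put
\[
Q(Y)=\sum_{s<t\le n}w_{st}\langle Y_s,Y_t\rangle,\qquad
V(Y)=\sum_{s<t\le n}w_{st}^2\langle Y_s,Y_t\rangle^2,\qquad
w_{st}=\Big(1-\frac{|R_s-R_t|}{k}\Big)_+ ,
\]
and set $w_{tt}=0$. The test rejects for large values of
\[
Z_n=\frac{n(k-1)}{2k}\,\frac{T_n}{V(\hat Y)^{1/2}} .
\]
Replacing each $\hat Y_t^2$ in $V$ by a constant $\tau$ gives, for large $k$, the variance $4\tau^2/3$ used by \citet{ZW} for $(n/k)^{1/2}T_n$. We self-normalize, as \citet{WP} do, because under feedback the error variance can vary with $x_t$ even when $H_0$ holds.

\begin{remark}
Predictability of the covariate is not enough. Let the $Y_t$ be independent fair signs and let $x_{t+1}=x_t-2^{-t}Y_t$. Then $Y_t$ is independent of $x_1,\dots,x_t$. But $x_s-x_t$ has the sign of $-Y_t$ for all $s>t$, so sorting puts every $-1$ before every $+1$. For $k=o(n)$ the ratio $Q/V^{1/2}$ is then of order $(nk)^{1/2}$.
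\end{remark}

\subsection{Asymptotic Results}

Let $(\eta_t)_{t\in\mathbb Z}$ be i.i.d.\ and let $\F_t=\sigma(\eta_s:s\le t)$. A sequence $Y_t=G(\eta_t,\eta_{t-1},\dots)$ has \emph{short memory} if $E|Y_t-Y_t^*|$ decays geometrically as $t\to\infty$, where $Y_t^*$ is computed with $\eta_s$, $s\le0$, replaced by independent copies. We use the following conditions.

\medskip
C1: $z_t$ and $u_t$ are functions of $\eta_t$, and $x_1=0$, $x_{t+1}=\rho x_t+u_t$, with $\rho=\rho_n\in[0,1]$.

C2: $u_t$ has mean zero, variance one, distribution function $F$, and a positive locally Lipschitz density $f$ such that $|f'(y)|\le C(1+|y|)f(y)$ a.e.\ and $\min\{F,1-F\}\le Cf$.

C3: $\vX_t^{-\ell}$ has short memory and lies in a cube on which $\mathcal B$ is Lipschitz. Also $\sum_j\alpha_j<1$, $\epsilon_t$ is the stationary solution, and $P(z_t^2=1)=0$. The estimator $\hat\nu$ is computed from $\epsilon$ and $\vX^{-\ell}$, and $\hat\nu-\nu=O_p(n^{-1/2})$.

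C4: Either $\Omega_t=1$ and $E|\epsilon_t|^{2q}<\infty$, or $\Omega_t=1+\sum_{j\le p}\epsilon_{t-j}^2$ and $E|z_t|^{2q}<\infty$.
\medskip

Condition C1 places no restriction on the dependence between $u_t$ and $z_t$, and allows $u_t=z_t$. Condition C2 holds for normal, Laplace and logistic laws and for finite normal mixtures. Throughout, $\kappa\in(0,1)$ is fixed, and $q$ is a finite number that depends only on $\kappa$ and is specified in Section~\ref{sec:pf2}.

\begin{theorem}\label{thm:test}
Assume C1--C4. Under $H_0$,
\[
\sup_{0\le\rho\le1}\ \sup_{2\le k\le n^{1-\kappa}}\ \sup_{y\in\mathbb R}\,\big|P(Z_n\le y)-\Phi(y)\big|\longrightarrow0 .
\]
\end{theorem}

Theorem~\ref{thm:test} rests on the next result, which does not involve the ARCH model.

\begin{theorem}\label{thm:sort}
Assume C1 and C2. Let $Y_t$ be a short-memory sequence in a real separable Hilbert space, with $E(Y_t\mid\F_{t-1})=0$ and $E|Y_t|^q<\infty$. For any sequences $\rho_n\in[0,1]$ and $2\le k_n\le n^{1-\kappa}$, the pair
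\[
\big(Q(Y)/\sqrt{nk},\ V(Y)/(nk)\big)
\]
is tight. Each weak limit point has the law of $(\mathsf Z\sqrt{\mathsf V},\mathsf V)$, where $\mathsf Z$ is standard normal and independent of $\mathsf V$. If $Y_t$ is real and $P(Y_t=0)=0$, then $Q(Y)/V(Y)^{1/2}\stackrel d\to N(0,1)$.
\end{theorem}

Persistence also leaves the detection rate $(nk)^{-1/4}$ for an additive signal unchanged. Let $\omega_r^2=1+\rho^2+\dots+\rho^{2(r-1)}$, so that $\omega_n$ is the scale of the covariate.

\begin{theorem}\label{thm:power}
In Theorem~\ref{thm:sort}, let $Y_t$ be real and let $\tilde m$ be bounded and Lipschitz. Adding $(nk)^{-1/4}\tilde m(x_t/\omega_n)$ to $Y_t$ changes $V/(nk)$ by $o_p(1)$ and increases $Q/\sqrt{nk}$ by
\[
\frac{k-1}{2k}\cdot\frac1n\sum_{t=1}^n\tilde m^2(x_t/\omega_n)+o_p(1).
\]
\end{theorem}

The three theorems are proved in the Appendix.

\begin{remark}
The value of $q$ given by the proof is very large. The self-weighted test is covered for normal and Laplace shocks whenever $\sum_j\alpha_j<1$, but for the unweighted test C4 is a strong restriction. Our assumptions on moments and on $u_t$ are stronger than those that \citet{WP} need for kernel weights. We do not treat a covariate with drift. Theorem~\ref{thm:power} concerns a signal added to the errors, and leaves out its propagation through the ARCH recursion.
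\end{remark}

\section{Chatterjee's Rank Correlation}\label{sec:xi}

Let $U_t$ be a real function of $\eta_t$ with a continuous distribution. Let $U_{[1]},\dots,U_{[n]}$ be these variables sorted by $x_t$, and let $r_i$ be the rank of $U_{[i]}$. The coefficient of \citet{Chatterjee} is
\[
\xi_n=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|r_{i+1}-r_i| .
\]

\begin{theorem}\label{thm:xi}
Under C1 and C2, $\sqrt n\,\xi_n\stackrel d\to N(0,2/5)$ for every sequence $\rho_n\in[0,1]$.
\end{theorem}

The case $\rho=1$, $U_t=u_t$ correlates a random walk with its next step. For the same data, $\sqrt n$ times Pearson's coefficient has a Dickey--Fuller limit.

\begin{proof}
We may take $U_t$ uniform on $[0,1]$. Let $k=2$, so that $2Q$ is the sum over adjacent ranks. For continuous $\varphi$, the tightness in Theorem~\ref{thm:sort} with $Y_t=\varphi(U_t)-\int\varphi$ gives $n^{-1}\sum_i\varphi(U_{[i]})\varphi(U_{[i+1]})\to(\int\varphi)^2$ in probability. By polarization and the Stone--Weierstrass theorem,
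\begin{equation}\label{eq:lln}
\frac1n\sum_{i<n}H(U_{[i]},U_{[i+1]})\stackrel p\to\iint H
\end{equation}
for every continuous symmetric $H$ on $[0,1]^2$.

We next remove the ranks, as \citet{Angus} did for independent data. Let $\mathbb G_n$ be the empirical process of the i.i.d.\ variables $U_t$. Then
\[
|r_{i+1}-r_i|/n=|U_{[i+1]}-U_{[i]}|+n^{-1/2}H_n(U_{[i]},U_{[i+1]}),\qquad H_n(a,b)=\mathbb G_n(a\vee b)-\mathbb G_n(a\wedge b).
\]
By Donsker's theorem, $\mathbb G_n$ can be approximated uniformly, to any accuracy and with probability as close to one as we wish for large $n$, from a fixed finite set of continuous functions. Hence the two sides of \eqref{eq:lln} with $H=H_n$ differ by $o_p(1)$. Direct integration gives $\iint H_n=-2n^{-1/2}\sum_th_1(U_t)$, where $h_1(a)=1/6-a(1-a)$. Moreover,
\[
|a-b|=\tfrac13+h_1(a)+h_1(b)-h_2(a,b),\qquad h_2(a,b)=\sum_{j\ge1}\frac{4\cos(\pi ja)\cos(\pi jb)}{\pi^2j^2}.
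\]
The terms in $h_1$ cancel up to $O(1)$, so
\[
\sqrt n\,\xi_n=3n^{-1/2}\sum_{i<n}h_2(U_{[i]},U_{[i+1]})+o_p(1).
\]
The sum is $2Q(Y)$ for the bounded $\ell^2$-valued sequence $Y_t=(2\cos(\pi jU_t)/(\pi j))_{j\ge1}$. By \eqref{eq:lln}, $4V(Y)/n\to\iint h_2^2=2/45$ in probability. Theorem~\ref{thm:sort} gives a normal limit with variance $9\cdot2/45=2/5$.
\end{proof}

\section{Appendix}

\subsection{Auxiliary Lemmas}

We use the notation of \citet{EKY}: $X\prec X'$ means that $P(X>n^\gamma X')=O(n^{-A})$ for all $\gamma,A>0$. All such bounds are uniform in $\rho$, $k$ and the marks defined below, and polynomially many of them hold simultaneously. Our variables have polynomially bounded moments, so we may take expectations in $\prec$ at the cost of an error $O(n^{-A})$, which we omit. Fix $0<\delta\le\kappa/5$.

Put $a_r=\omega_r/r$. The sequence $\omega_r$ is nondecreasing, $\omega_r/\sqrt r$ is nonincreasing, and $\omega_r^2\ge r\rho^{r-1}$. Hence $a_r$ is decreasing and
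\begin{equation}\label{eq:a}
\frac1r\le a_r\le\frac1{\sqrt r},\qquad \frac{\rho^r}{\omega_r}\le a_r,\qquad \sum_{i\le r}\frac1{\omega_i}\le\frac2{a_r},\qquad(1-\rho)\omega_r^2\le1 .
\end{equation}
By C2, $1-F(y)\le Cf(y)$ for $y\ge0$, and likewise in the left tail. Thus $u_t$ has exponential tails, and integrating the bound on $f'$ shows that $f$ decays exponentially. Integrating the tail bound gives
\begin{equation}\label{eq:tanaka}
E|u_t-y|\le|y|+Cf(y).
\end{equation}

Let $L=\lceil\log^2n\rceil$. A \emph{mark} at time $t$ is a Hilbert-valued function of $\eta_{t-L},\dots,\eta_t$ with norm at most one. It is \emph{centred} if its conditional mean given $\F_{t-1}$ is zero. The first lemma says that the distant future of the path reveals little about a centred mark.

\begin{lemma}\label{lem:forget}
Given $\F_{t-1}$, the density of $x_{t+r}$ is at most $C/\omega_r$. For a centred mark $Y_t$ and $r\ge1$, there is a function $\mu_{t,r}$ of $\eta_{t-L},\dots,\eta_{t+r-1}$ such that $|\mu_{t,r}|\le1$, $|\mu_{t,r}|\prec a_r$, and
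\[
E\langle Y_t,H\rangle=E\langle\mu_{t,r},H\rangle
\]
for every bounded $H$ determined by $\F_{t-1}$, $(x_s)_{s\ge t+r}$ and $(\eta_s)_{s\ge t+r-L}$.
\end{lemma}

\begin{proof}
Let $f_i$ be the density of $W=\sum_{j=1}^i\rho^{i-j}u_{t+j}$. Integration by parts gives the projection identity of \citet{Stam},
\[
\frac{f_i'}{f_i}(W)=\omega_i^{-2}E\Big[\sum_{j=1}^i\rho^{i-j}\frac{f'}f(u_{t+j})\,\Big|\,W\Big].
\]
By the Marcinkiewicz--Zygmund inequality, its $L^\lambda$ norm is at most $C_\lambda/\omega_i$ for every $\lambda\ge1$. Thus $\sup f_i\le\int|f_i'|\le C/\omega_i$, which is the first claim, and $\|(f_i^{1/\lambda})'\|_{L^\lambda(\mathbb R)}\le C_\lambda/\omega_i$.

For $r<2L+2$ take $\mu_{t,r}=Y_t$. Otherwise let $i=r-L-1\ge r/2$, $W^*=W+\rho^iu_t$ and $\mu_{t,r}=E(Y_t\mid\F_{t-1},W^*)$. The stated identity holds because $x_{t+r-L}=\rho^{i+1}x_t+W^*$ and $(\eta_s)_{s\ge t+r-L}$ is independent of $\F_{t+i}$.

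Let $E'$ average over independent copies $u',u''$ of $u_t$. Put $\phi_1(y)=f_i(y-\rho^iu')$ and $\phi_2(y)=f_i(y-\rho^iu'')$, so that $W^*$ has density $\bar f=E'\phi_1$. Bayes' formula and the centring give $|\mu_{t,r}|\le(E'|\phi_1-\phi_2|/\bar f)(W^*)$. Since
\[
|\phi_1-\phi_2|\le\lambda\,|\phi_1^{1/\lambda}-\phi_2^{1/\lambda}|\,(\phi_1+\phi_2)^{1-1/\lambda},
\]
H\"older's inequality yields
\[
E|\mu_{t,r}|^\lambda\le C_\lambda E'\!\int|\phi_1^{1/\lambda}-\phi_2^{1/\lambda}|^\lambda\le C_\lambda(\rho^i/\omega_i)^\lambda\le C_\lambda(2a_r)^\lambda .
\]
As $\lambda$ is arbitrary, $|\mu_{t,r}|\prec a_r$.
\end{proof}

A \emph{visit} to a set $I$ is a time $t\le n$ with $x_t\in I$. Let $N(I)$ be the number of visits, let $\Lambda(y)=\sum_{t<n}f(y-\rho x_t)$, and let $h=(\log n)^{-2}$.

\begin{lemma}\label{lem:path}
The following hold simultaneously for all intervals $I\subset[-n,n]$.
\begin{enumerate}
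\item[a)] For $s,t\le n$, $|x_t|\prec\omega_n$, $|x_t-x_s|\prec|t-s|^{1/2}$ and $|x_t-x_s|\prec|R_t-R_s|^{1/2}$.
\item[b)] The number of visits to $I$ among any $r$ consecutive times is $\prec1+|I|/a_r$.
\item[c)] $N(I)\prec1+\int_I\Lambda$ and $\int_I\Lambda\prec1+N(I)$. Also $\Lambda(y')\le C\Lambda(y)+C$ if $|y-y'|\le3h$.
\item[d)] For a fixed set $J$ and fixed $M,r\ge1$ and $d>0$, the number of times $s$ among the first $M$ visits to $J$ for which $|x_{s+r}-x_s|\le d$ is $\prec1+Md$.
\item[e)] For real centred marks, $|\sum_{t\le n}Y_t\one\{x_t\in I\}|\prec1+N(I)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The variables $x_t$ and $x_t-x_s$ are linear in the $u_j$. By \eqref{eq:a}, their variances are at most $\omega_n^2$ and $2|t-s|$. The Marcinkiewicz--Zygmund inequality gives the first two bounds. The third follows because the path crosses the interval between $x_s$ and $x_t$ in at most $|R_t-R_s|$ steps.

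In b), c) and e) it suffices to treat intervals with endpoints in $n^{-2}\mathbb Z$, since $\Lambda\le Cn$ and, by b), a grid cell receives $\prec1$ visits.

b) Let $N'$ count the visits in $(t,t+r]$. Lemma~\ref{lem:forget} and \eqref{eq:a} give $E\binom{N'}{i}\le(C|I|/a_r)^i$ for every $i$.

c), d) Let $N'$ be a sum of adapted indicators and $P'$ the sum of their conditional probabilities. Both $\exp\{N'-(e-1)P'\}$ and $\exp\{(1-e^{-1})P'-N'\}$ have mean at most one, so $N'\prec1+P'$ and $P'\prec1+N'$. In c), $P'=\int_I\Lambda$. In d), conditioning on $\F_{s+r-2}$ gives $P'\le CMd$. For the comparison in c), note that $f(y')\le Cf(y)$ if $|y'|\le\log^2n$ and $|y-y'|\le3h$, while $f(y')\le C/n$ if $|y'|>\log^2n$.

e) Since $x_t$ is $\F_{t-1}$-measurable, the Azuma--Hoeffding inequality applies to the sum over the first $i$ visits, for each $i\le n$.
\end{proof}

The typical size of $\Lambda$ is $1/a_n$. Windows are unusually wide on the thinly visited set
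\[
\T=\big\{y\in[\min\nolimits_{t\le n}x_t,\max\nolimits_{t\le n}x_t]:\ \Lambda(y)\le n^{-\delta/2}/a_n\big\}.
\]

\begin{lemma}\label{lem:thin}
The Lebesgue measure of $\T$ satisfies $E|\T|^2\prec n^{1-\delta/12}$.
\end{lemma}

\begin{proof}
Let $\vartheta=\delta/12$. Since $|\T|\prec\omega_n\le\sqrt n$, we may assume $\omega_n>n^{1/2-\vartheta}$, and it suffices to show $E|\T|\prec n^{1/2-\vartheta}$. Put $n'=\lfloor n^{1-6\vartheta}\rfloor$. For a level $y$, let $\tau$ be the first $t$ such that $y$ lies in the convex hull of $x_1,\dots,x_t$, with $\tau=n$ if there is none up to time $n$. By Lemma~\ref{lem:path}a), the levels in $\T$ with $\tau>n-n'$ have measure $\prec\sqrt{n'}$.

For the other levels we use a discrete form of Tanaka's formula. Consider the martingale
\[
M_r=\sum_{t=\tau}^{\tau+r-1}\Big(|x_{t+1}-y|-E\big[\,|x_{t+1}-y|\mid\F_{t-1}\big]\Big),\qquad r\le n'.
\]
If $\tau\le n-n'$, then \eqref{eq:tanaka} gives
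\[
-M_r\le|x_\tau-y|+n'(1-\rho)\max_{t\le n}|x_t|+C\Lambda(y).
\]
For $y\in\T$ the right side is $\prec1+n'/\omega_n+n^{1-6\vartheta}/\omega_n\prec n^{1/2-5\vartheta}$. Outside an event of probability $O(n^{-A})$, such a level therefore has $\min_rM_r\ge-\lambda_1$, where $\lambda_1=n^{1/2-9\vartheta/2}$.

The increments of $M$ are bounded by $1+\max_{t\le2n}|u_t|$. Their conditional variances are at least $c=\inf_y\operatorname{Var}|u_t-y|$. This is positive, because the variance is continuous and positive in $y$ and tends to one as $|y|\to\infty$. Let $\lambda_2=n^{1/2-7\vartheta/2}$, and let $\varsigma$ be the exit time of $M$ from $[-\lambda_1,\lambda_2]$, capped at $n'$. Optional stopping gives
\[
\lambda_2P(M_\varsigma>\lambda_2)\le EM_\varsigma^-\le C\lambda_1,\qquad cn'P(\varsigma=n')\le EM_\varsigma^2\le C\lambda_2^2 .
\]
Hence $P(\min_rM_r\ge-\lambda_1)\le Cn^{-\vartheta}$. Integrate over $|y|\le n^{1/2+\gamma}$, with $\gamma$ arbitrarily small.
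\end{proof}

The next lemma replaces the martingale property. For a pair $e=\{s,t\}$ of distinct times up to $n$, let $I_e$ be the open interval between $x_s$ and $x_t$, and let $N_e=N(I_e)=|R_s-R_t|-1$. Take a list of boundedly many pairs, repetitions allowed, and a product
\[
\Pi=\prod_{e=\{s,t\}}\langle Y^e_s,Y^e_t\rangle
\]
of marks at their endpoints. A \emph{leaf} is a time that occurs exactly once in the list and whose mark is centred. For a leaf $t$, let $t^+$ be the next larger time in the list, or $\infty$ if there is none.

\begin{lemma}\label{lem:delete}
Let $j\ge1$, and let $\phi$ be smooth on $[0,\infty)$ with $|\phi^{(i)}|\le C_ij^{-i}$ for all $i\ge0$. Let $\mathcal D\subset(0,\infty)$ be an interval, let $b\le n^3$ be a positive integer, and put $b_t=\min(b,t^+-t)$. Then
\[
\Big|E\Big[\Pi\prod_e\phi(N_e)\one\{|I_e|\in\mathcal D\}\Big]\Big|\prec E\Big[\one_{\mathcal A}\prod_{t\text{ leaf}}G_t\Big],
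\]
where
\[
G_t=a_{b_t}+\frac1j\sum_{0<r<b_t}a_r\one\{t+r\text{ is a visit to }\textstyle\bigcup_eI_e\}.
\]
Here $\mathcal A$ is the event that, for each $e$, $|I_e|\in\mathcal D$ and $\phi$ is not identically zero on $[N_e-N_e',N_e]$, where $N_e'$ counts the visits to $I_e$ in $\bigcup_{t\text{ leaf}}(t,t+b_t)$.
\end{lemma}

\begin{proof}
For $\mathbf r=(r_t)$ with $1\le r_t\le b_t$, let $\Psi(\mathbf r)$ be the product $\prod_e\phi(N_e)\one\{|I_e|\in\mathcal D\}$ computed after deleting from all counts the times in $(t,t+r_t)$, for every leaf $t$. These ranges are disjoint and contain no time in the list. Telescoping in each coordinate gives
\[
\Psi(1,\dots,1)=\sum_{\mathbf r}\nabla\Psi(\mathbf r),
\]
where $\nabla$ takes the value at $r_t$ minus the value at $r_t+1$ in each coordinate with $r_t<b_t$, and does nothing in the others.

A difference in coordinate $t$ vanishes unless $t+r_t$ is a visit to $\bigcup_eI_e$, and it changes each count by at most one. So a term with $i$ differences is at most $Cj^{-i}\one_{\mathcal A}$ times the indicators of those $i$ visits.

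The term $\nabla\Psi(\mathbf r)$ does not involve $x_s$ for $t<s<t+r_t$, and $\Pi$ is linear in the mark of each leaf. Going through the leaves from earliest to latest, we may therefore replace the mark at $t$ by $\mu_{t,r_t}$ in $E[\Pi\,\nabla\Psi(\mathbf r)]$. Indeed, the earlier marks and their replacements are $\F_{t-1}$-measurable, and the later marks depend only on $\eta_s$, $s\ge t+r_t-L$, so Lemma~\ref{lem:forget} applies. Now use $|\mu_{t,r_t}|\prec a_{r_t}$ and sum over $\mathbf r$.
\end{proof}

\subsection{Moment Bounds}

We smooth the corner of $w$ and discard the wide windows. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. The function $\psi(y)=y\{\chi(y)-\chi(y/2)\}$ is supported in $[1/2,2]$. With $y=k-|R_s-R_t|$ and $s\ne t$,
\[
w_{st}=\sum_{j=1,2,4,\dots}\frac jk\,\psi(y/j),
\]
and only terms with $j\le2k$ contribute. Let $j_0$ be the least $j\in\{1,2,4,\dots\}$ with $j\ge kn^{-3\delta}$, and let $d_0=n^\delta ka_n$. Define
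\[
w^\circ_{st}=\one\{|x_s-x_t|\le d_0\}\sum_{j\ge j_0}\frac jk\,\psi(y/j)=\one\{|x_s-x_t|\le d_0\}\,\frac yk\,\chi(y/j_0),
\]
and let $Q^\circ,V^\circ$ be $Q,V$ with $w^\circ$ in place of $w$.

Call $s$ \emph{exceptional} if $|x_s-x_t|>d_0$ for some $t$ within $k$ ranks of $s$. The spans of these rank neighbourhoods add up to at most $2k$ times the range of the path. So there are $\prec k\omega_n/d_0=n^{1-\delta}$ exceptional times. As a function of $R_t$,
\begin{equation}\label{eq:tv}
w_{st}-w^\circ_{st}\ \text{ has total variation }O(1),\text{ and }O(n^{-3\delta})\text{ if $s$ is not exceptional.}
\end{equation}
In particular $0\le V-V^\circ\prec n^{1-\delta}k$ for marks.

The next lemma gains a factor $n^{-1/2}$ for each leaf. Gaining a small factor for each unpaired index is also the strategy of fluctuation averaging \citep{EKY}.

\begin{lemma}\label{lem:graph}
Fix the multigraph formed by a list of $g$ pairs, and suppose it has $v$ vertices, $c$ components and $l$ leaves. The sum of $|E(\Pi\prod_ew_e^\circ)|$ over all placements of the vertices at distinct times is
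\[
\prec n^{9g\delta}\,n^{c-l/2}\,k^{v-c}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:delete} with $j=j_0$, $b=n$ and $\mathcal D=(0,d_0]$, and expand $\prod G_t$. Each leaf chooses either $a_{b_t}$ or a visit to some $I_e$. In the second case, add the time of that visit as a new vertex in the component of $e$. Suppose that $i\le l$ vertices are added, giving a factor $j_0^{-i}$. The $v+i$ times are distinct. Fix their order and sum over the gaps between them, counting the first time as a gap.

Each leaf puts a factor $a_r$ on the gap $r$ that follows it. A leaf that comes last contributes $a_n\le n^{-1/2}$. The values of $x$ in one component lie within $gd_0$ of each other. By successive conditioning and Lemma~\ref{lem:forget}, each time that is not the first of its component therefore contributes a probability factor $Cd_0/\omega_r$, where $r$ is the gap before it. The sums over the gaps factorize, and there are four kinds:
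\[
\sum_{r\le n}1=n,\qquad\sum_{r\le n}a_r\le2n\cdot n^{-1/2},\qquad
\sum_{r\le n}\frac{d_0}{\omega_r}\le2n^\delta k,\qquad
\sum_{r\le n}\frac{d_0a_r}{\omega_r}\prec n^\delta k\cdot n^{-1/2}.
\]
The total is $\prec n^{c-l/2}(n^\delta k)^{v+i-c}j_0^{-i}$. Finally, $v-c\le g$, $i\le2g$ and $n^\delta k/j_0\le n^{4\delta}$.
\end{proof}

\begin{lemma}\label{lem:rem}
For centred marks, $E(Q-Q^\circ)^2\prec n^{1-\delta/12}k$.
\end{lemma}

\begin{proof}
The difference is a sum of pieces
\[
Q_{j,\mathcal D}=\frac jk\sum_{s<t}\psi\Big(\frac{k-|R_s-R_t|}j\Big)\one\{|x_s-x_t|\in\mathcal D\}\langle Y_s,Y_t\rangle .
\]
A \emph{corner piece} has $j<j_0$, $d=d_0$ and $\mathcal D=(0,d]$. A \emph{wide piece} has $j\le2k$, $d\in\{2d_0,4d_0,\dots\}$ and $\mathcal D=(d/2,d]$. By Lemma~\ref{lem:path}a) we may ignore $d>n$. This leaves $O(\log^2n)$ pieces, and it suffices to bound each.

\emph{Step 1: deletion.} Expand $Q_{j,\mathcal D}^2$ as a sum over two pairs $e,e'$. Apply Lemma~\ref{lem:delete} with $b$ the least integer such that $a_b\le d/j$, which is at most $4n^2+1$. If $b=1$ nothing is deleted. Otherwise $a_{b-1}>d/j$, and Lemma~\ref{lem:path}b) gives $N_e'\prec j$ when $|I_e|\le d$.

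Fix a small $\gamma>0$. Since it is arbitrary, we absorb factors $n^{O(\gamma)}$ into $\prec$. Call $\{s,t\}$ \emph{active} if $|x_s-x_t|\in\mathcal D$ and $\big||R_s-R_t|-k\big|\le n^\gamma j$. Outside an event of probability $O(n^{-A})$, the event $\mathcal A$ forces both pairs to be active. Each time has $\prec j$ active partners. Let $\K$ be the set of times that have one, and let $K=|\K|$.

For times up to $n$, write $s\approx s'$ if $|x_s-x_{s'}|\le d$ and $|R_s-R_{s'}|\le3n^\gamma k$. Put
\[
\Gamma(t,t')=d+\sum_{s\approx t',\,s\ne t}a_{|s-t|},\qquad
\Theta(t,t')=\sum_{s\approx t',\,s\ne t}\frac1{|s-t|},\qquad
\Theta=\sum_{t\in\K}\Theta(t,t).
\]
For dyadic $r$, the number $n_r$ of times $s\approx t'$ with $r\le|s-t|<2r$ is $\prec1+d/a_r$. Hence $a_rn_r\prec1+d$. Treating $d\le a_r$ and $d>a_r$ separately, we also get $(a_rn_r)^2\prec n_r/r+d^2$. It follows that
\begin{equation}\label{eq:gamma}
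\Theta(t,t')\le\Gamma(t,t')\prec1+d,\qquad\Gamma(t,t')^2\prec d^2+\Theta(t,t'),\qquad\sum_t\Theta(t,t')\prec k,
\end{equation}
the last because there are $\prec k$ times $s\approx t'$. For a leaf $t\in e$,
\[
G_t\le a_{t^+-t}+\Gamma_t/j,\qquad\Gamma_t=\Gamma(t,t)+\min_{t'\in e'}\Gamma(t,t'),
\]
with $a_\infty=0$, and symmetrically for $t\in e'$. We call $a_{t^+-t}$ a \emph{link} from $t$ to $t^+$. Links join consecutive times in the list, so they form a forest.

\emph{Step 2: counting.} We show that
\begin{equation}\label{eq:piece}
EQ_{j,\mathcal D}^2\prec E\big[Kj+Kd^2+k^{-2}(Kd^2+\Theta)^2\big].
\end{equation}
We expand $\prod G_t$ and sum over active $e,e'$, using the following rule. Suppose one or two \emph{root} times are fixed, and two further times each run over the active partners of a root. Suppose there are two factors, each either $\prec(1+d)/j$ or a link, and the links form a forest when the roots are identified. Then the sum is $\prec(1+d)^2$. To see this, orient each tree away from the roots, or from any vertex if it contains no root, and sum from the ends inward. A time at the head of a link gives $\prec1+d$ by \eqref{eq:gamma}. Any other time gives $\prec j$ and is matched with a factor $(1+d)/j$.

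The terms with $e=e'$ give $\prec Kj$. If $e$ and $e'$ share exactly one time, take it as the root. These terms give $\prec K(1+d)^2$.

Now let $e,e'$ be disjoint, and call a link \emph{crossing} if it joins one to the other. If a term has at least two crossing links, bound the product of two of them by the sum of their squares. Take the ends of the squared link as roots and apply the rule to the two remaining factors. Since $\sum_{r\le n}a_r^2\prec1$, these terms also give $\prec K(1+d)^2$.

For the remaining terms define, for $e=\{s,t\}$,
\[
\pi(t,e)=\frac1j+\frac{a_{|t-s|}}{\Gamma(t,t)},\qquad H(e,e')=\frac1j\sum_{t\in e}\pi(t,e)\Gamma_t^2 .
\]
For each $t$, the sum of $\pi(t,e)$ over active $e\ni t$ is $\prec1$. If no crossing link starts in $e=\{s<t\}$, the product of its two factors is $\Gamma_s\Gamma_t/j^2$ or $a_{t-s}\Gamma_t/j$. Both are at most $H(e,e')$.

Suppose there is exactly one crossing link, from $t\in e$ to $t'\in e'$, and let $s$ be the other time in $e$. The factor of $s$ is $\Gamma_s/j$ or $a_{|t-s|}\le\pi(t,e)\Gamma_t$. In both cases the product of the two factors of $e$ is at most
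\[
j\,\pi(t,e)\,a_{t'-t}^2+H(e,e').
\]
For fixed $e'$, the first summand sums over $e$ to $\prec j$. Also $H(e',e)\prec(1+d)^2j^{-1}\sum_{s'\in e'}\pi(s',e')$, and this bound sums over $e'$ to $\prec K(1+d)^2/j$. So the first summand contributes $\prec K(1+d)^2$.

What is left is bounded by a constant times
\begin{align*}
\sum_{e,e'}H(e,e')H(e',e)&\prec j^{-2}\sum_{t,t'\in\K}\{\Gamma(t,t)+\Gamma(t,t')\}^2\{\Gamma(t',t')+\Gamma(t',t)\}^2\\
&\prec j^{-2}\big\{(Kd^2+\Theta)^2+Kk(1+d)^2\big\},
\end{align*}
where we used \eqref{eq:gamma}. Multiplying all contributions by $(j/k)^2$, which is at most $4$, gives \eqref{eq:piece}.

\emph{Step 3: corner pieces.} Here $1\le j<kn^{-3\delta}$, so $k>n^{3\delta}$. We have $K\le n$ and $d\le n^{\delta-1/2}k$. Lemma~\ref{lem:path}d) with $J=\mathbb R$ gives $\Theta\prec n^{1/2+\delta}k$. Since $k\le n^{1-5\delta}$, the right side of \eqref{eq:piece} is
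\[
\prec n^{1-3\delta}k+n^{4\delta}k^2+n^{1+2\delta}\prec n^{1-\delta}k .
\]

\emph{Step 4: wide pieces.} For active $e$, Lemma~\ref{lem:path}c) gives $\int_{I_e}\Lambda\prec k$. So $\Lambda\prec k/d\le n^{-\delta}/a_n$ on at least half of $I_e$, and that half lies in $\T$. Choose one active pair for each time in $\K$. Their intervals have length at least $d/2$ and cover each level $\prec k$ times, so $Kd\prec k|\T|$. If $K>0$, then $d\prec\sqrt k$ by Lemma~\ref{lem:path}a). Hence
\[
K\prec k\omega_n/d_0=n^{1-\delta},\qquad Kd^2\prec k^{3/2}|\T| .
\]

We claim that $\Theta\prec k(1+|\T|)$. If $d>h$, this follows from $\Theta\prec K(1+d)\prec Kd$. If $d\le h$, consider the cells $[ih,(i+1)h)$ that contain some $x_t$, $t\in\K$, together with their neighbours. By Lemma~\ref{lem:path}c), $\Lambda\prec k/d$ throughout each such cell. There are therefore at most $4+|\T|/h$ of them, and each receives $\prec k/d$ visits. For every pair of times counted in $\Theta$, the earlier is a visit to one of these cells. By Lemma~\ref{lem:path}d), each cell accounts for $\prec k$ such pairs at each time lag $r$. Summing with weights $1/r$ proves the claim.

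The right side of \eqref{eq:piece} is thus $\prec n^{1-\delta}k+k^{3/2}n^{1/2}+kE(1+|\T|)^2$. Lemma~\ref{lem:thin} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sort}}\label{sec:pf2}

\begin{proof}
Put $\delta_0=\kappa/100$, $\beta=\delta_0/60$ and $q=4+12/\beta$. Write $\bar Q=Q/\sqrt{nk}$ and $\bar V=V/(nk)$, and likewise for $Q^\circ,V^\circ$. With $|Y|_4=(n^{-1}\sum_t|Y_t|^4)^{1/4}$, the bound $\sum_sw_{st}\le k$ gives
\begin{equation}\label{eq:V}
\bar V^\circ(Y)\le\bar V(Y)\le|Y|_4^4,\qquad
\big|\bar V(Y)^{1/2}-\bar V(Y')^{1/2}\big|\le C|Y-Y'|_4\,(|Y|_4+|Y'|_4).
\end{equation}

\emph{Moments.} Suppose first that $Y_t/M$ are centred marks, for some $M\ge1$. A connected multigraph with $g$ edges, $v$ vertices and $l$ leaves has $2g\ge2v-l$. Therefore
\[
n^{1-l/2}k^{v-1}\le(nk)^{g/2}(k/n)^{(g+l)/2-1}.
\]
Here $g+l\ge3$, except for a double edge, where $g+l=2$.

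Expand $(\bar Q^\circ)^i(\bar V^\circ)^{i'}$ as a sum over lists of $g=i+2i'$ pairs. By Lemma~\ref{lem:graph}, the lists that are not disjoint unions of double edges contribute $\prec M^{2g}n^{9g\delta-\kappa/2}$ to the expectation. For odd $i$ there are no other lists. For even $i$, the others correspond to the $(i-1)!!$ pairings of the factors $\bar Q^\circ$. Each pairing gives the part of $E(\bar V^\circ)^{g/2}$ that comes from disjoint pairs, and the rest of that moment obeys the same error bound. Hence
\begin{equation}\label{eq:mom}
\big|E[(\bar Q^\circ)^i(\bar V^\circ)^{i'}]-E(\mathsf Z^i)\,E(\bar V^\circ)^{g/2}\big|\prec M^{2g}n^{9g\delta-\kappa/2}.
\end{equation}
Take $i=2$, $i'=0$, $\delta=\delta_0$, and use Lemma~\ref{lem:rem}. For $M=O(n^\beta)$ we obtain
\begin{equation}\label{eq:L2}
E\bar Q^2\le2E|Y|_4^4+o(1).
\end{equation}

\emph{Truncation.} For $Y$ as in the theorem, put
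\[
Y_t^{[M]}=B_t-E(B_t\mid\F_{t-1}),\qquad B_t=E\big(Y_t\one\{|Y_t|\le M\}\mid\eta_{t-L},\dots,\eta_t\big).
\]
This is $2M$ times a centred mark. Short memory and interpolation between $L^1$ and $L^q$ give
\[
\|Y_t-Y_t^{[M]}\|_{L^4}\le2\|Y_t\one\{|Y_t|>M\}\|_{L^4}+O(n^{-A}).
\]
For $M=n^\beta$ the right side is $O(n^{-3})$. Thus $\max_{t\le n}|Y_t-Y_t^{[n^\beta]}|=O_p(n^{-2})$, and we may replace $Y$ by $Y^{[n^\beta]}$.

Write $Y^{[n^\beta]}=Y'+Y''$ with $Y'=Y^{[\log n]}$, so that $\|Y_t''\|_{L^4}\to0$. For every fixed $\lambda>0$,
\[
\bar Q(Y'+Y'')-\bar Q(Y')=\bar Q(Y'')+\tfrac12\big\{\bar Q(\lambda Y'+Y''/\lambda)-\bar Q(\lambda Y'-Y''/\lambda)\big\}.
\]
By \eqref{eq:L2}, the right side has $L^2$ norm at most $C\lambda^2+o(1)$. Since $\lambda$ is arbitrary, the left side is $o_p(1)$. In view of \eqref{eq:V}, it remains to treat $Y'$.

\emph{The limit.} The variables $Y_t'$ are $L$-dependent and bounded by $2\log n$. So $|Y'|_4^4$ converges to the constant $E|Y_0|^4$ in every $L^i$. By \eqref{eq:V} and \eqref{eq:L2}, $(\bar Q,\bar V)$ is tight. Let $(\mathsf Q,\mathsf V)$ be a weak limit along a subsequence, and note that $\mathsf V$ is bounded.

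By Lemma~\ref{lem:rem} and \eqref{eq:tv}, $(\bar Q^\circ,\bar V^\circ)$ has the same limit for every fixed $\delta$. Given $i$ and $i'$, choose $\delta$ so small that the error in \eqref{eq:mom} vanishes also for $(2i,2i')$. This gives uniform integrability, and hence
\[
E(\mathsf Q^i\mathsf V^{i'})=E(\mathsf Z^i)\,E(\mathsf V^{i/2+i'}).
\]
These are the moments of $(\mathsf Z\sqrt{\mathsf V},\mathsf V)$. They determine its law because $\mathsf V$ is bounded.

Finally, let $Y_t$ be real with $P(Y_t=0)=0$, and choose $c>0$ with $P(|Y_t|\le c)<1/8$. By the ergodic theorem, with probability tending to one at most $n/8$ times have $|Y_t|\le c$. At each rank lag up to $k/2$ there are then at least $3n/4-k$ pairs with $w_{st}^2Y_s^2Y_t^2\ge c^4/4$. So $\mathsf V$ is bounded away from zero, which gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}

\begin{proof}
It suffices to prove convergence along arbitrary sequences $\rho_n$ and $k_n$. Take $\delta=\delta_0$. Under $H_0$,
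\[
\hat Y_t=Y_t-(\hat\nu-\nu)^TD_t,\qquad Y_t=(z_t^2-1)\,\nu^TD_t .
\]
For $t\ge1$, the numbers $\Delta_t=E|\epsilon_t^2-\epsilon_t^{*2}|$ satisfy $\Delta_t\le\sum_j\alpha_j\Delta_{t-j}+Cc^t$ for some $c<1$, so they decay geometrically. For either weight, $D_t$ is a Lipschitz function of $\epsilon^2_{t-1},\dots,\epsilon^2_{t-p}$ and $\vX^{-\ell}_{t-1}$. Thus $D_t$ and $Y_t$ have short memory. They have $q$ moments by C4, and Theorem~\ref{thm:sort} applies to $Y$. By \eqref{eq:V}, $\bar V(\hat Y)-\bar V(Y)=o_p(1)$. It remains to show that
\begin{equation}\label{eq:goal}
\frac{n(k-1)}{2k}T_n=Q(Y)+o_p(\sqrt{nk}).
\end{equation}

We may replace $Y$ by $Y^{[n^\beta]}$, and $D_t$ by $E(D_t\one\{|D_t|\le n^\beta\}\mid\eta_{t-L},\dots,\eta_t)$, since the errors are $O_p(n^{-2})$ uniformly in $t$. Then
\[
Q(\hat Y)-Q(Y)=-(\hat\nu-\nu)^T\sum_{s\ne t}w_{st}D_sY_t+O_p(n^{2\beta}k).
\]
Consider one coordinate of $D$. In the square of $\sum_{s\ne t}w^\circ_{st}D_sY_t$, two disjoint pairs have at least two leaves, and two overlapping pairs have $c=1$ and $v\le3$. Lemma~\ref{lem:graph} shows that its second moment is $\prec n^{4\beta+18\delta}nk^2$. For each $s$, summation by parts in $R_t$, together with \eqref{eq:tv} and Lemma~\ref{lem:path}e), bounds the remainder:
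\[
\Big|\sum_{s\ne t}(w_{st}-w^\circ_{st})D_sY_t\Big|\prec n^{1+2\beta-\delta}\sqrt k .
\]
Both parts are $o_p(n\sqrt k)$. Hence $Q(\hat Y)-Q(Y)=o_p(\sqrt{nk})$.

Let $S_i$ and $P_i$ be the sums of $\hat Y_t$ and $\hat Y_t^2$ over $W_i$. Expanding the squares gives
\[
T_n=\frac{\sum_i(S_i^2-P_i)}{n(k-1)}+\frac{\sum_iS_i^2-(\sum_iS_i)^2}{n(n-1)k}.
\]
By Lemma~\ref{lem:path}e), sums of $\hat Y$ over at most $k$ consecutive ranks are uniformly $O_p(n^{3\beta/2}\sqrt k)$. Suppose the windows were replaced by all intervals of $k$ integers that meet $\{1,\dots,n\}$, with $\hat Y$ set to zero outside. Then $\sum(S_i^2-P_i)$ would be $2kQ(\hat Y)$, and $\sum S_i$ would be $k\sum_t\hat Y_t=O_p(k\sqrt n)$. The two lists of windows differ in at most $3k$ entries. Therefore
\[
\sum_i(S_i^2-P_i)=2kQ(\hat Y)+O_p(n^{3\beta}k^2),
\]
and the second fraction in $T_n$ is $O_p(n^{3\beta}k/n)$. Since $n^{3\beta}k=o(\sqrt{nk})$, this proves \eqref{eq:goal}.
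\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}

\begin{proof}
The claim about $V$ follows from \eqref{eq:V}. Replace $Y$ by $Y^{[n^\beta]}$ and write $\tilde m_t=\tilde m(x_t/\omega_n)$. As a function of $R_t$, this has total variation $\prec1$. The total variations of $R_t\mapsto w_{st}(\tilde m_s-\tilde m_t)$ therefore add up over $s$ to $\prec k$. Also, $(k-1-\sum_sw_{st})\tilde m_t$ vanishes outside the $2k$ extreme ranks and has total variation $\prec k$. Summation by parts and Lemma~\ref{lem:path}e) give
\[
\Big|\sum_{s\ne t}w_{st}\tilde m_sY_t-(k-1)\sum_t\tilde m_tY_t\Big|\prec n^\beta k^{3/2}.
\]
The martingale $\sum_t\tilde m_tY_t$ is $O_p(\sqrt n)$. So the cross term contributes $O_p\{n^{2\beta}(k/n)^{1/4}\}=o_p(1)$ to $Q/\sqrt{nk}$. The same variation bounds give
\[
\Big|Q\big((\tilde m_t)_t\big)-\frac{k-1}2\sum_t\tilde m_t^2\Big|\prec k^2 .
\]
Dividing by $nk$ completes the proof.
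\end{proof}

\begin{thebibliography}{99}

\bibitem[Angus(1995)]{Angus}
Angus, J.~E. (1995). A coupling proof of the asymptotic normality of the permutation oscillation. \emph{Probability in the Engineering and Informational Sciences}, 9, 615--621.

\bibitem[Assaf et~al.(2013)]{AFP}
Assaf, S., Forman, N., and Pitman, J. (2013). The quantile transform of a simple walk. arXiv:1307.4967.

\bibitem[Cavanagh et~al.(1995)]{CES}
Cavanagh, C.~L., Elliott, G., and Stock, J.~H. (1995). Inference in models with nearly integrated regressors. \emph{Econometric Theory}, 11, 1131--1147.

\bibitem[Chatterjee(2021)]{Chatterjee}
Chatterjee, S. (2021). A new coefficient of correlation. \emph{Journal of the American Statistical Association}, 116, 2009--2022.

\bibitem[Duffy(2020)]{Duffy}
Duffy, J.~A. (2020). Asymptotic theory for kernel estimators under moderate deviations from a unit root, with an application to the asymptotic size of nonparametric tests. \emph{Econometric Theory}, 36. arXiv:1509.05017.

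\bibitem[Engle(1982)]{Engle}
Engle, R.~F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica}, 50, 987--1007.

\bibitem[Erd\H{o}s et~al.(2013)]{EKY}
Erd\H{o}s, L., Knowles, A., and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Annales Henri Poincar\'e}, 14, 1837--1926.

\bibitem[Francq and Thieu(2019)]{FT}
Francq, C. and Thieu, L.~Q. (2019). QML inference for volatility models with covariates. \emph{Econometric Theory}, 35, 37--72.

\bibitem[Gao et~al.(2009)]{GKLT}
Gao, J., King, M., Lu, Z., and Tj{\o}stheim, D. (2009). Nonparametric specification testing for nonlinear time series with nonstationarity. \emph{Econometric Theory}, 25, 1869--1892.

\bibitem[Han and Kristensen(2014)]{HK}
Han, H. and Kristensen, D. (2014). Asymptotic theory for the QMLE in GARCH-X models with stationary and nonstationary covariates. \emph{Journal of Business \& Economic Statistics}, 32, 416--429.

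\bibitem[Kroll(2024)]{Kroll}
Kroll, M. (2024). Extension of process convergence with application to Chatterjee's rank correlation. arXiv:2408.11547, revised 2026.

\bibitem[Lin and Han(2022)]{LH}
Lin, Z. and Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

\bibitem[Ling(2007)]{Ling}
Ling, S. (2007). Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. \emph{Journal of Econometrics}, 140, 849--873.

\bibitem[Stam(1959)]{Stam}
Stam, A.~J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 2, 101--112.

\bibitem[Wang et~al.(2008)]{WAV}
Wang, L., Akritas, M.~G., and Van~Keilegom, I. (2008). An ANOVA-type nonparametric diagnostic test for heteroscedastic regression models. \emph{Journal of Nonparametric Statistics}, 20, 365--382.

\bibitem[Wang and Phillips(2012)]{WP}
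Wang, Q. and Phillips, P.~C.~B. (2012). A specification test for nonlinear nonstationary models. \emph{Annals of Statistics}, 40, 727--758.

\bibitem[Xie and Zhu(2026)]{XZ}
Xie, Z. and Zhu, L. (2026). Nonsense rank correlations between independent random walks. arXiv:2611.20572.

\bibitem[Zambom and Akritas(2014)]{ZA}
Zambom, A.~Z. and Akritas, M.~G. (2014). Nonparametric lack-of-fit testing and consistent variable selection. \emph{Statistica Sinica}, 24, 1837--1858.

\bibitem[Zambom and Wang(2026)]{ZW}
Zambom, A. and Wang, Q. (2026). Nonparametric testing and variable selection for ARCH-$m(X)$ model. arXiv:2604.26843.

\end{thebibliography}

\end{document}
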